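\documentclass[11pt,letterpaper]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\av}{\underline{a}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{An elementary proof of consistency for penalized maximum likelihood
estimation in multidimensional change-in-velocity detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the consistency theorem of Do, Do and McKinley for
a continuous piecewise-linear trajectory in $\Rbb^d$ sampled with Gaussian
errors of unknown variance. The theorem says that maximum likelihood with the
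penalty $\rho_k(\log n)^\gamma$, $\gamma>1$, finds the true number of
segments and places every changepoint within $C(\log n/n)^{1/2}$ of the
truth, with probability tending to one. Our only probabilistic step is a
union bound over $2dn^2$ normal variables. Comparing the fit with the true
signal at the fitted variance then gives one inequality for all model sizes.
The pigeonhole principle pairs each true line with a nearby fitted line, and
the changepoints are read off as the times at which consecutive lines meet.
No entropy bound, variance estimate, integral approximation or preliminary
localization rate is needed. The proof gives an explicit $C$ and failure
probability at most $4d/n$ for large $n$. It uses neither bounded positions
and velocities nor a fixed bound on the number of fitted segments.
\end{abstract}

\noindent\textbf{Keywords:} changepoint localization; linear spline; model
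selection; segmented regression; strengthened Schwarz criterion

\section{Introduction}

For changes in the mean of a Gaussian sequence, the consistency of penalized
least squares has an elementary source. The normalized sums of the noise over
all intervals are simultaneously $O(\sqrt{\log n})$, so a fit can gain only
$O(\log n)$ per segment from the noise \citep{Yao1988,Boysen2009}. Changes in
velocity look harder. The fitted pieces must join continuously, and the cost
of a segmentation no longer splits into separate minimizations over its
segments.

Several consistency results are available for scalar observations.
\citet{Baranowski2019} analyze the Narrowest-Over-Threshold method, and
\citet{Fearnhead2019} analyze $\ell_0$-penalized least squares.
\citet{Zheng2022} reduce the latter problem to regions with at most one
change and show that the penalty $(2+\epsilon)\log n$ suffices when the
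variance is known. For a fixed signal on $[0,1]$, their location bound has
order $(\log n/n)^{1/3}$. \citet{Fryzlewicz2026} obtains the order
$(\log n/n)^{1/2}$ for a recursive algorithm, under conditions on its
noiseless recursion.

The present note concerns the estimator behind the CPLASS method of
\citet{Do2025}, for which the observations are vectors and the variance is
estimated jointly with the signal. \citet[Theorem~4]{Do2026} proved that it
selects the true number of segments and localizes the changepoints at rate
$(\log n/n)^{1/2}$. Theirs is the only earlier proof of this statement that
we know. It bounds the Hellinger bracketing entropy of the model, applies two
empirical-process theorems of \citet{vandeGeer2000}, and converts Hellinger
distances into parameter distances. Underfitting is handled by a further net
argument and a profile likelihood. Localization takes two integral lower
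bounds, Riemann-sum comparisons, and an intermediate rate $(\log n/n)^{1/3}$.

Our probabilistic argument rests on two observations. First, the true signal
paired with the \emph{fitted} variance is an admissible competitor. Against
it the logarithmic terms of the likelihood cancel, so the variance estimator
never has to be analyzed. Second, an upper bound on the noise term may ignore
continuity, so the change-in-mean argument applies with affine functions in
place of constants. That argument is not ours. The union bound over intervals
appears in \citet{Yao1988} and \citet{Boysen2009} and, for regression, in
\citet{Liu1997}. Absorbing the noise term into the squared error is standard
in model selection \citep{Birge2001}.

Like \citet{Lin2016} and \citet{Do2026}, we deduce location errors from the
$\ell_2$ error of the signal. We do not, however, examine the fit near a true
changepoint. We look instead at a long stretch of each true segment on which
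the fit is also a single line. The two lines must be close, and hence so must
the times at which consecutive lines meet. Treating a changepoint as the
intersection of two estimated lines is a classical idea from segmented
regression with a known number of segments \citep{Hinkley1969,Feder1975}.
Together with the pigeonhole principle, it excludes underfitting and gives
the final rate in one lemma.

Our contribution is to combine these elementary devices into a complete proof
of the theorem of \citet{Do2026}. The only probabilistic estimate that we
quote is the tail bound $\Pbb(|Z|>x)\le 2e^{-x^2/2}$ for a standard normal
variable $Z$ and $x\ge0$.

\section{Model and estimator}\label{sec:model}

We keep the setting and notation of \citet{Do2026}. The data are
\begin{equation}\label{eq:model}
  Y_i=f^0(t_i)+\varepsilon_i,\qquad t_i=\frac in,\qquad
  \varepsilon_i\overset{\mathrm{ind.}}{\sim}\mathcal N_d(0,\sigma_0^2I_d),
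  \qquad i=1,\ldots,n.
\end{equation}
Fix compact sets $\mathcal A,\mathcal V\subset\Rbb^d$ and an interval
$\Omega=[\underline\sigma^2,\overline\sigma^2]\subset(0,\infty)$ with
$\sigma_0^2$ in its interior. The class $\mathcal F_k$ consists of the
continuous piecewise-linear (CPL) functions
\begin{equation}\label{eq:signal}
  f(t)=\av+V_1t+\sum_{j=1}^{k-1}(V_{j+1}-V_j)(t-\tau_j)_+,\qquad t\in[0,1],
\end{equation}
where $\av\in\mathcal A$, $V_1,\ldots,V_k\in\mathcal V$, and
$0=\tau_0<\tau_1<\cdots<\tau_k=1$ are multiples of $1/n$. Consecutive
velocities may be equal, so we regard each $f\in\mathcal F_k$ as given
together with a representation \eqref{eq:signal}.

The true signal has $k_0$ segments, velocities $V_j^0$ and changepoints
$\tau_j^0$, and $d$ and $k_0$ are fixed. As in the original theorem, we
assume $f^0\in\mathcal F_{k_0}$, so $n$ runs through sample sizes whose grids
contain the true changepoints. Remark~\ref{rem:off-grid} removes this
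restriction.

For $\overline k\ge k_0$ and $\rho_k=d(k+1)+k$, the estimator is any
\begin{equation}\label{eq:estimator}
  (\widehat f_n,\widehat\sigma_n^2,\widehat k_n)\in
  \argmax_{\substack{1\le k\le\overline k\\
                     f\in\mathcal F_k,\ \sigma^2\in\Omega}}
  \left\{2\sum_{i=1}^n\log\mathcal N_d\bigl(Y_i\mid f(t_i),\sigma^2I_d\bigr)
  -\rho_k(\log n)^\gamma\right\}.
\end{equation}
The maximum is attained by compactness. We denote the changepoints of
$\widehat f_n$ by $\widehat\tau_{n,j}$.

\section{Main results}\label{sec:results}

Write $\|\cdot\|$ for the Euclidean norm and
$\|g\|_n^2=n^{-1}\sum_{i=1}^n\|g(t_i)\|^2$. A \emph{block} is a nonempty set
of consecutive integers in $\{1,\ldots,n\}$.

\begin{lemma}[Blockwise noise bound]\label{lem:noise}
Let $\lambda_n=24d\sigma_0^2\log n$. There is an event $E_n$ with
$\Pbb(E_n)\ge1-4d/n$ on which, for every block $I$ and every affine function
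$\ell:[0,1]\to\Rbb^d$,
\begin{equation}\label{eq:noise}
  2\sum_{i\in I}\langle\varepsilon_i,\ell(t_i)\rangle
  \le\frac12\sum_{i\in I}\|\ell(t_i)\|^2+\lambda_n .
\end{equation}
\end{lemma}

The remaining statements use the separation conditions of \citet{Do2026}:
for some $\underline C_1,\underline C_2>0$,
\begin{equation}\label{eq:separation}
  \tau_j^0-\tau_{j-1}^0\ge\underline C_1\quad(1\le j\le k_0),
  \qquad
  \|V_{j+1}^0-V_j^0\|\ge\underline C_2\quad(1\le j<k_0).
\end{equation}
A maximum over an empty set of changepoints is read as zero.

\begin{lemma}[Segment matching]\label{lem:matching}
Assume \eqref{eq:separation}, put $h=\underline C_1/k_0$, and let $n\ge2/h$.
Suppose that $f\in\mathcal F_k$ with $k\le k_0$, and that
\[
  \eta:=6h^{-3/2}\|f-f^0\|_n<\underline C_2/2 .
\]
Then $k=k_0$ and
$\max_{1\le j<k_0}|\tau_j-\tau_j^0|\le2\eta/\underline C_2$.
\end{lemma}

\begin{theorem}[Consistency of the penalized estimator]\label{thm:main}
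Assume \eqref{eq:model} and \eqref{eq:separation}, with
$f^0\in\mathcal F_{k_0}$, $\overline k\ge k_0$ and $\gamma>1$. There is an
$n_0$, depending only on
$d,k_0,\gamma,\sigma_0,\Omega,\underline C_1,\underline C_2$, such that for
$n\ge n_0$ the estimator \eqref{eq:estimator} satisfies
\begin{equation}\label{eq:main}
  \Pbb\left(\widehat k_n=k_0\ \text{ and }
  \max_{1\le j<k_0}|\widehat\tau_{n,j}-\tau_j^0|
  \le C\Bigl(\frac{\log n}{n}\Bigr)^{1/2}\right)\ge1-\frac{4d}{n},
  \qquad
  C=\frac{120\,\sigma_0\,d^{1/2}k_0^2}{\underline C_1^{3/2}\,\underline C_2}.
\end{equation}
\end{theorem}

Letting $n\to\infty$ gives Theorem~4 of \citet{Do2026}.

\begin{remark}
Several of the original hypotheses are not used. Compactness of $\mathcal A$
and $\mathcal V$ serves only to guarantee that a maximizer exists. The bound
$\overline k$ may grow with $n$, even as $\overline k=n$, and $\sigma_0^2$
need not belong to $\Omega$. Normality enters only through the tail bound, so
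the error coordinates may be any independent centered sub-Gaussian variables
with variance proxy $\sigma_0^2$.
\end{remark}

\begin{remark}
Global optimality is also more than we need. On $E_n$, the conclusion holds
for every admissible triple $(f,\sigma^2,k)$ that scores at least as well in
\eqref{eq:estimator} as $(f^0,\sigma^2,k_0)$.
\end{remark}

\paragraph{Proof strategy.}
The error $\widehat f_n-f^0$ is affine on each of at most
$\widehat k_n+k_0-1$ blocks. Comparing the estimator with
$(f^0,\widehat\sigma_n^2,k_0)$ and summing \eqref{eq:noise} over these blocks
gives
\begin{equation}\label{eq:basic}
  \frac n2\|\widehat f_n-f^0\|_n^2
  +(d+1)\,\widehat\sigma_n^2\,(\widehat k_n-k_0)(\log n)^\gamma
  \le(\widehat k_n+k_0-1)\lambda_n .
\end{equation}
Since $\gamma>1$, this forces $\widehat k_n\le k_0$. It also makes
$\|\widehat f_n-f^0\|_n$ small, so Lemma~\ref{lem:matching} gives
$\widehat k_n=k_0$. The penalty term then vanishes and leaves
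$\|\widehat f_n-f^0\|_n^2=O(\log n/n)$, which the same lemma turns into the
location bound.

\section*{Organization of the appendices}

Appendix~\ref{sec:notation} records two elementary facts about the model.
Appendices~\ref{sec:proof-noise} and~\ref{sec:proof-matching} prove the
lemmas, and Appendix~\ref{sec:proof-main} proves \eqref{eq:basic} and the
theorem.

\appendix
\setcounter{equation}{0}\setcounter{remark}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theremark}{S.\arabic{remark}}
\def\theHequation{S.\arabic{equation}}
\def\theHremark{S.\arabic{remark}}

\section{Notation and model recap}\label{sec:notation}

The $j$th \emph{segment} of $f\in\mathcal F_k$ is $(\tau_{j-1},\tau_j]$. Its
$j$th \emph{line} $\ell_j$ is the affine function on all of $[0,1]$ that
agrees with $f$ on this segment. The line $\ell_j$ has slope $V_j$, and by
\eqref{eq:signal},
\begin{equation}\label{eq:lines}
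  \ell_{j+1}(t)-\ell_j(t)=(V_{j+1}-V_j)(t-\tau_j).
\end{equation}
The lines of $f^0$ are written $\ell_j^0$. Inserting the normal density in
\eqref{eq:estimator} shows that the estimator minimizes
\begin{equation}\label{eq:Q}
  Q(f,\sigma^2,k)=nd\log(2\pi\sigma^2)
  +\frac1{\sigma^2}\sum_{i=1}^n\|Y_i-f(t_i)\|^2+\rho_k(\log n)^\gamma .
\end{equation}

\section{Proof of Lemma 1: Blockwise noise bound}\label{sec:proof-noise}

\begin{proof}
For a block $I$, the vectors $(\ell(t_i))_{i\in I}$ with $\ell$ affine form a
subspace of $\Rbb^{d|I|}$ of dimension at most $2d$. Fix an orthonormal basis
of this subspace, and let $Z_{I,s}\sim\mathcal N(0,\sigma_0^2)$ be the inner
product of $(\varepsilon_i)_{i\in I}$ with the $s$th basis vector. Define
\[
  E_n=\bigl\{Z_{I,s}^2\le6\sigma_0^2\log n\text{ for all }I\text{ and }s\bigr\}.
\]
There are at most $2dn^2$ pairs $(I,s)$, and each violates the bound with
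probability at most $2n^{-3}$. Hence $\Pbb(E_n)\ge1-4d/n$. If
$(\ell(t_i))_{i\in I}$ has coordinates $c_s$ in the basis, then on $E_n$,
\[
  2\sum_{i\in I}\langle\varepsilon_i,\ell(t_i)\rangle
  =\sum_s2c_sZ_{I,s}
  \le\sum_s\Bigl(\frac{c_s^2}{2}+2Z_{I,s}^2\Bigr)
  \le\frac12\sum_{i\in I}\|\ell(t_i)\|^2+\lambda_n .\qedhere
\]
\end{proof}

\section{Proof of Lemma 2: Segment matching}\label{sec:proof-matching}

\begin{proof}
\textbf{Step 1. Each true line is close to a line of $f$.}
The $j$th true segment contains $n(\tau_j^0-\tau_{j-1}^0)\ge n\underline C_1$
design points. Since $f$ has at most $k_0$ segments, one of them, say number
$m(j)$, contains $N\ge nh\ge2$ of these points. Their indices form a block
$I_j$. Let $\bar t$ be the mean of these $N$ points, and write
\[
  \ell_{m(j)}(t)-\ell_j^0(t)=u+v(t-\bar t),\qquad v=V_{m(j)}-V_j^0 .
\]
This function equals $f-f^0$ at the $N$ points. Using
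$\sum_{i\in I_j}(t_i-\bar t)=0$, and then $N^2-1\ge3N^2/4$ and $h\le1$, we get
\[
  n\|f-f^0\|_n^2\ge\sum_{i\in I_j}\|u+v(t_i-\bar t)\|^2
  =N\|u\|^2+\frac{N(N^2-1)}{12n^2}\|v\|^2
  \ge\frac{nh^3}{16}\bigl(\|u\|^2+\|v\|^2\bigr).
\]
Thus $\|u\|+\|v\|\le\sqrt{32}\,h^{-3/2}\|f-f^0\|_n\le\eta$, and so
\begin{equation}\label{eq:close}
  \|V_{m(j)}-V_j^0\|\le\eta,
  \qquad
  \max_{t\in[0,1]}\|\ell_{m(j)}(t)-\ell_j^0(t)\|\le\eta .
\end{equation}

\medskip\noindent\textbf{Step 2. The matching is the identity.}
The block $I_j$ precedes $I_{j+1}$, so $m(j)\le m(j+1)$. By \eqref{eq:close},
equality would give $\|V_{j+1}^0-V_j^0\|\le2\eta<\underline C_2$, contrary to
\eqref{eq:separation}. Therefore $1\le m(1)<\cdots<m(k_0)\le k\le k_0$, which
forces $k=k_0$ and $m(j)=j$ for all $j$.

\medskip\noindent\textbf{Step 3. Consecutive lines meet at the changepoints.}
Let $1\le j<k_0$. The lines $\ell_j$ and $\ell_{j+1}$ both take the value
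$f(\tau_j)$ at $\tau_j$. By \eqref{eq:close}, $\ell_j^0(\tau_j)$ and
$\ell_{j+1}^0(\tau_j)$ are each within $\eta$ of this value. Applying
\eqref{eq:lines} to $f^0$ now gives
\[
  \underline C_2|\tau_j-\tau_j^0|
  \le\|(V_{j+1}^0-V_j^0)(\tau_j-\tau_j^0)\|
  =\|\ell_{j+1}^0(\tau_j)-\ell_j^0(\tau_j)\|\le2\eta .\qedhere
\]
\end{proof}

\section{Proof of Theorem 3: Consistency of the penalized estimator}
\label{sec:proof-main}

\begin{proof}
We argue deterministically on $E_n$. Put $g=\widehat f_n-f^0$, so that
$Y_i-\widehat f_n(t_i)=\varepsilon_i-g(t_i)$. By optimality,
\[
  Q(\widehat f_n,\widehat\sigma_n^2,\widehat k_n)
  \le Q(f^0,\widehat\sigma_n^2,k_0).
\]
The first term of \eqref{eq:Q} is the same on both sides. Cancel it, multiply
by $\widehat\sigma_n^2$, expand the square, and use
$\rho_k-\rho_{k_0}=(d+1)(k-k_0)$. The result is
\[
  n\|g\|_n^2+(d+1)\,\widehat\sigma_n^2\,(\widehat k_n-k_0)(\log n)^\gamma
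  \le2\sum_{i=1}^n\langle\varepsilon_i,g(t_i)\rangle .
\]
The changepoints of $\widehat f_n$ and $f^0$ together cut the design into at
most $\widehat k_n+k_0-1$ blocks, and $g$ is affine on each. By
Lemma~\ref{lem:noise}, the right side is at most
$\frac n2\|g\|_n^2+(\widehat k_n+k_0-1)\lambda_n$. This proves
\eqref{eq:basic}.

\medskip\noindent\textbf{No overfitting.}
If $\widehat k_n>k_0$, then $\widehat k_n+k_0-1\le2k_0(\widehat k_n-k_0)$, and
\eqref{eq:basic} implies
$(d+1)\underline\sigma^2(\log n)^\gamma\le2k_0\lambda_n$. This is false for
large $n$, because $\gamma>1$. Hence $\widehat k_n\le k_0$.

\medskip\noindent\textbf{No underfitting.}
With $\widehat k_n\le k_0$, inequality \eqref{eq:basic} gives
\[
  \|g\|_n^2\le\frac{2k_0}{n}
  \bigl\{2\lambda_n+(d+1)\overline\sigma^2(\log n)^\gamma\bigr\}.
\]
The right side is nonrandom and tends to zero. For large $n$,
Lemma~\ref{lem:matching} therefore applies to $\widehat f_n$, and
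$\widehat k_n=k_0$.

\medskip\noindent\textbf{Location of the changepoints.}
With $\widehat k_n=k_0$, inequality \eqref{eq:basic} gives
\[
  \|g\|_n\le\Bigl(\frac{4k_0\lambda_n}{n}\Bigr)^{1/2}
  \le10\,\sigma_0\Bigl(\frac{dk_0\log n}{n}\Bigr)^{1/2}.
\]
The second conclusion of Lemma~\ref{lem:matching} is then
\[
  \max_{1\le j<k_0}|\widehat\tau_{n,j}-\tau_j^0|
  \le\frac{12}{\underline C_2}\Bigl(\frac{k_0}{\underline C_1}\Bigr)^{3/2}\|g\|_n
  \le C\Bigl(\frac{\log n}{n}\Bigr)^{1/2}.
\]
Each requirement that $n$ be large involved only the quantities listed in the
theorem, and $\Pbb(E_n)\ge1-4d/n$. This proves \eqref{eq:main}.
\end{proof}

\begin{remark}[Changepoints off the grid]\label{rem:off-grid}
Let $f^0$ be a fixed signal whose changepoints need not lie on the grid. For
large $n$, rounding them gives $f_n^0\in\mathcal F_{k_0}$, and
$r=f_n^0-f^0$ is uniformly $O(1/n)$ by \eqref{eq:signal}. Use $f_n^0$ as the
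competitor in place of $f^0$. This adds
\[
  n\|r\|_n^2-2\sum_{i=1}^n\langle\varepsilon_i,r(t_i)\rangle
  \le\frac{3n}{2}\|r\|_n^2+(2k_0-1)\lambda_n\le2k_0\lambda_n
\]
to the right side of \eqref{eq:basic}, where we applied
Lemma~\ref{lem:noise} to the affine pieces of $-r$ and took $n$ large. Each
true segment still contains at least
$n\underline C_1-1\ge n\underline C_1/2$ design points, so
Lemma~\ref{lem:matching} holds with $h/2$ in place of $h$. The rest of the
proof changes only in its constants. Thus \eqref{eq:main} holds for all large
$n$, with a larger $C$.
\end{remark}

\end{document}
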